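# The Wasserstein over Wasserstein Distance Remembers the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A labeled dataset with $C$ classes can be viewed as a uniform measure on $C$ probability distributions. Such datasets can be compared, and flowed onto one another, with the Wasserstein over Wasserstein (WoW) distance. A common alternative is to encode each dataset as a single distribution on an enlarged finite-dimensional feature space, and to use the ordinary Wasserstein geometry there. We prove that no encoding of this kind is bi-Lipschitz, already for two classes in $\mathbb R^3$. More generally, for $C>C'$ and $d\ge3$, datasets with $C$ classes in $\mathbb R^d$ do not embed into datasets with $C'$ classes over any feature space of finite Nagata dimension. This covers Euclidean, hyperbolic and Bures–Wasserstein spaces of every dimension. Finite families of aspect ratio $\Delta$ can require distortion of order $\sqrt\Delta$, and this order is optimal. The number of classes is therefore a bi-Lipschitz invariant of the WoW geometry for $d\ge3$. The proof rests on a new inequality for flows of measures indexed by an expander.

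## 1. Introduction

Labeled datasets, collections of point clouds and populations of cells are all families of probability distributions. The WoW distance compares two such families by an optimal transport problem whose ground cost is itself a Wasserstein distance (Nguyen, 2016). Bonet, Vauthier and Korba (2025) used it for labeled data. They represent a dataset by $\frac1C\sum_c\delta_{\mu^c}$, where $\mu^c$ is the feature distribution of class $c$, and they construct gradient flows on the resulting space. The labels carry no names, so the flow decides which source class goes to which target class.

Earlier methods stay in an ordinary Wasserstein space. They attach to each sample a finite-dimensional description of its class, such as a mean and a covariance, and then flow the distribution of the augmented samples (Alvarez-Melis and Fusi, 2021; Hua et al., 2023). Bonet et al. (2025) motivate their construction by the crudeness of this Gaussian description. That leaves a basic question open. Is the second level of transport needed, or would a better finite-dimensional encoding reproduce the WoW geometry?

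There are reasons to expect an encoding when the number of classes is fixed. Unordered $C$-tuples in a Hilbert space embed into a Hilbert space with distortion depending only on $C$. Moreover, $\mathcal P_2(\mathbb R^3)$ contains, almost isometrically, the square root of every finite metric. We show that nevertheless no bi-Lipschitz encoding exists, and that no finite number of extra features can replace even one class.

**Related works.** The closest work is that of Andoni, Naor and Neiman (2018). They proved the universality statement just quoted, which we use to build our datasets. They also proved lower bounds for embedding general finite metrics into $\mathcal P_2(\mathbb R^3)$, by Markov type. Zolotov (2016) showed that Markov type passes to Wasserstein spaces and to finite quotients. He also showed that finite quotients of Euclidean spaces and Euclidean Wasserstein spaces have, up to distortion $1+\varepsilon$, the same finite subsets when all dimensions are allowed (Zolotov, 2019). Dimension-free inequalities therefore cannot separate labeled from unlabeled data.

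Bi-Lipschitz embeddings of unordered tuples go back to Almgren (2000). See Bate and Garcia-Pulido (2022) and Cahill, Iverson and Mixon (2024) for extensions. Letrouit and Mérigot (2026) obtain bi-Hölder embeddings of Wasserstein spaces into Banach spaces under moment bounds. These works have linear targets, whereas ours are Wasserstein spaces and their symmetric powers. To our knowledge, no obstruction was known for two-class datasets, even with target $\mathcal P_2(\mathbb R^3)$.

**Contributions.** We prove that the number of classes cannot be reduced by a bi-Lipschitz encoding, and we determine the optimal distortion in terms of the aspect ratio (Theorem 3.1 and Corollary 3.2). The main tool is Theorem 4.1. Roughly, suppose that a Lipschitz family of measures indexed by an expander is deformed at unit speed for a time $t$, and that its average returns to its initial value. Then its members typically end within distance $O(\sqrt t)$ of their starting points. We also show that the main theorem fails if the labels are named, if $d=1$, or if the target dimension may grow with the number of samples (Proposition 3.3).

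**Notations.** $(M,\mathsf d)$ is a complete separable metric space. $\mathcal P_2(M)$ is the set of probability measures on $M$ with finite second moment, equipped with the Wasserstein distance $\mathrm W_2$. We write $\langle\varphi,\mu\rangle=\int\varphi\,\mathrm d\mu$ and $a_+=\max(a,0)$. The symmetric group is $\mathfrak S_C$. A dyadic number is an element of $2^{\mathbb Z}$. We write $a\lesssim b$ when $a\le Kb$, with $K$ depending only on $C$ and on the Nagata constants of $M$ (Definition 2.2). When $M=\mathbb R^k$, the constant depends only on $C$, and all dependence on $k$ is displayed.

## 2. Background

**Labeled Datasets.** The space of datasets with $C$ classes is
$$\mathcal D_C(M)=\Big\{\tfrac1C\sum_{c=1}^C\delta_{\mu^c}:\ \mu^1,\dots,\mu^C\in\mathcal P_2(M)\Big\}\subset\mathcal P_2(\mathcal P_2(M)).$$
Classes may coincide, and $\mathcal D_1(M)$ is $\mathcal P_2(M)$. By Birkhoff's theorem, the WoW distance between datasets $\mathbb P,\mathbb Q$ with classes $(\mu^c)$, $(\nu^c)$ is given by
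$$\mathrm W_{\mathrm W_2}(\mathbb P,\mathbb Q)^2=\min_{\pi\in\mathfrak S_C}\frac1C\sum_{c=1}^C\mathrm W_2^2(\mu^c,\nu^{\pi(c)}).$$

**Embeddings.** A map $f:X\to Y$ has distortion at most $D$ if, for some $a>0$,
$$a\,d_X(x,x')\le d_Y(f(x),f(x'))\le aD\,d_X(x,x')\qquad\text{for all }x,x'\in X.$$
The aspect ratio of a finite metric space is its diameter divided by its smallest nonzero distance. Its $\theta$-snowflake is $(X,d_X^\theta)$.

**Theorem 2.1** (Andoni et al., 2018, Theorem 1). *For every finite metric space $(X,d_X)$ and every $\varepsilon>0$, the space $(X,d_X^{1/2})$ embeds into $\mathcal P_2(\mathbb R^3)$ with distortion at most $1+\varepsilon$.*

**Finite-Dimensional Feature Spaces.** We use a notion of dimension that allows negative curvature.

**Definition 2.2.** $M$ has *finite Nagata dimension*, with constants $N_0\in\mathbb N$ and $\kappa\in(0,1]$, if the following holds for every $r>0$. There is a cover of $M$ by sets of diameter at most $r$ such that each closed ball of radius $\kappa r$ meets at most $N_0$ of them.

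The constants are preserved by rescaling and by passing to subsets. Doubling spaces, metric trees, hyperbolic spaces $\mathbb H^k$ and their finite products have finite Nagata dimension (Lang and Schlichenmaier, 2005).

**Expanders.** Let $B$ be a finite set with the uniform probability, and let $J$ be the matrix with all entries $1/|B|$. An *expanding kernel* is a symmetric stochastic matrix $P$ with $\|P-J\|\le\frac12$ on $L^2(B)$. Then $\|P^\tau-J\|\le2^{-\tau}$, also on Hilbert-valued functions. Under $\mathbb E$, the index $b$ is uniform and $(b_0,b_1,\dots)$ is the stationary walk of $P$.

If $S\subset B$ has measure $\alpha\le\frac12$, then
$$\Pr(b_0\in S,\ b_1\notin S)\ge\tfrac12\alpha(1-\alpha)\ge\alpha/4.\tag{1}$$
Integrating over level sets gives the usual Cheeger inequality. If $F\ge0$ and $\Pr(F>0)\le\frac12$, then
$$\mathbb EF\le4\,\mathbb E\big(F(b_0)-F(b_1)\big)_+.\tag{2}$$

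Suppose that $q$ is prime, $B$ is an $\mathbb F_q$-vector space and $P$ is translation invariant. We call $a$ a *step* if $P(0,a)>0$. The set of steps is symmetric, and it spans $B$ because the walk is irreducible. Every element of $B$ is therefore a sum of at most $q\dim B$ steps.

## 3. The Number of Classes as a Metric Invariant

### 3.1. Main Result

**Theorem 3.1.** *Let $C>C'\ge1$. For every integer $t\ge2$ there is a finite set $X_t\subset\mathcal D_C(\mathbb R^3)$, with aspect ratio at most $Kt$ and $\log|X_t|\le Kt^2$, that has the following property. For every $M$ of finite Nagata dimension and every map $f:X_t\to\mathcal D_{C'}(M)$,*
$$\min_{\mathrm W_{\mathrm W_2}(\mathbb P,\mathbb Q)\ge t/\sqrt C}\mathrm W_{\mathrm W_2}\big(f(\mathbb P),f(\mathbb Q)\big)\ \le\ K_M\sqrt t\max_{\mathrm W_{\mathrm W_2}(\mathbb P,\mathbb Q)\le C}\mathrm W_{\mathrm W_2}\big(f(\mathbb P),f(\mathbb Q)\big).\tag{3}$$
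*The minimum is over a nonempty set of pairs. The constant $K$ depends only on $C$, and $K_M$ only on $C$ and the Nagata constants. For $M=\mathbb R^k$ one can take $K_M=Kk^{1/4}$.*

The proof is in Appendix A.1. The map $f$ is arbitrary. It may be tailored to $X_t$, and its values may have any number of particles.

**Corollary 3.2.** *Let $C>C'\ge1$ and $d\ge3$, and let $M$ have finite Nagata dimension.*

1. *Let $\theta\in[\frac12,1]$ and $\Delta\ge1$. Some finite subset of $\mathcal D_C(\mathbb R^d)$ of aspect ratio at most $\Delta$ has a $\theta$-snowflake that requires distortion at least $c\,\Delta^{\theta-1/2}$ in $\mathcal D_{C'}(M)$, where $c=c(C,M)>0$. If $M=\mathbb R^k$ with $k\ge3$, distortion $2\Delta^{\theta-1/2}$ is achievable for every such subset.*
2. *There is no bi-Lipschitz, or even quasi-isometric, embedding of $\mathcal D_C(\mathbb R^d)$ into $\mathcal D_{C'}(M)$.*
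3. *An embedding of $X_t$ into $\mathcal D_{C'}(\mathbb R^k)$ with distortion $D$ requires $k\gtrsim D^{-4}\log|X_t|$.*

The proof is in Appendix A.2. By part 2, two spaces of datasets with feature dimensions at least three can be bi-Lipschitz equivalent only if they have the same number of classes. By part 1 and Theorem 2.1, for fixed $k\ge3$ and a given aspect ratio, two-class datasets are as hard to embed into $\mathcal P_2(\mathbb R^k)$ as arbitrary metric spaces, up to a constant.

### 3.2. Role of the Assumptions

The following elementary facts delimit the theorem. Part 3 is the classical sorting embedding. Part 4 uses orbit measures, as in Zolotov (2019).

**Proposition 3.3.** *Consider a finite family of datasets with $C$ finitely supported classes in $\mathbb R^d$.*

1. *If $C\le C'$, it embeds into $\mathcal D_{C'}(\mathbb R^d)$ with distortion $1$.*
2. *If the labels are named, so that the squared distance is $\frac1C\sum_c\mathrm W_2^2(\mu^c,\nu^c)$, it embeds into $\mathcal P_2(\mathbb R^d)$ with distortion $1$.*
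3. *If $d=1$, it embeds into $\mathcal P_2(\mathbb R)$ with distortion at most $3C^2$.*
4. *If all classes are uniform on $n$ samples, it embeds into $\mathcal P_2(\mathbb R^{Cnd})$ with distortion $1$.*

The proof is in Appendix A.3.

### 3.3. Construction of the Datasets

Each class in our datasets has a shape and a position. The shapes come from a random Cayley graph, in the manner of Alon and Roichman (1994). Let $q$ be the smallest prime larger than $C!$.

**Proposition 3.4.** *For every integer $t\ge2$ there are an $\mathbb F_q$-vector space $Z$ of dimension $\ell=O_C(t^2)$, a translation invariant expanding kernel $P_0$ on $Z$ with graph distance $d_Z$, and centered, finitely supported measures $(\xi_x)_{x\in Z}$ on $\mathbb R^3$, such that:*

1. *$d_Z(x,y)\le\mathrm W_2^2(\xi_x,\xi_y)\le4d_Z(x,y)$ for all $x,y\in Z$.*
2. *At least half of the tuples $b=(b^1,\dots,b^C)\in Z^C$ are separated, meaning that $d_Z(b^i,b^j)>t^2$ for all $i\ne j$.*

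The proof is in Appendix A.4. Put $B=Z^C$ and $P=P_0^{\otimes C}$. This kernel is expanding, translation invariant, and invariant under permutations of the coordinates.

Let $\xi_{x,u}$ be the translate of $\xi_x$ by $ue_1$. For $b\in B$ and $v\in\{0,\dots,Ct\}^C$, define
$$\mathbb P_{b,v}=\frac1C\sum_{i=1}^C\delta_{\xi_{b^i,v_i}},$$
and let $X_t$ be the set of these datasets. Since the shapes are centered,
$$\mathrm W_2^2(\xi_{x,u},\xi_{y,u'})=\mathrm W_2^2(\xi_x,\xi_y)+|u-u'|^2.\tag{4}$$
The only motions used below are translations of the classes along one axis.

## 4. Flows of Expanding Families

In this section, $M$ is either $\mathbb R^k$ or a finite metric space with Nagata constants $(N_0,\kappa)$, and all measures are finitely supported. We set $s=4\sqrt k$ in the first case and $s=16N_0/\kappa$ in the second.

### 4.1. Closed Flows are Diffusive

Let $P$ be any expanding kernel on a finite set $B$. A family $(m_b)_{b\in B}$ in $\mathcal P_2(M)$ is *slow* if $\mathbb E\,\mathrm W_2^2(m_{b_0},m_{b_1})\le1$.

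**Theorem 4.1.** *Let $t\ge1$ be an integer, $L\ge1$, $R\ge2$ and $\alpha\in(0,1]$. Let $m^0,\dots,m^t$ be slow families, and let $(\mu_b)$, $(\nu_b)$ be families in $\mathcal P_2(M)$. Assume:*

1. *$\mathbb E\mu_b=\mathbb E\nu_b$, and both $\mathbb E\,\mathrm W_2^2(\mu_{b_0},\mu_{b_1})$ and $\mathbb E\,\mathrm W_2^2(\nu_{b_0},\nu_{b_1})$ are at most $L^2$.*
2. *$\mu_b\le Cm_b^0$ and $\nu_b\le Cm_b^t$ for every $b$.*
3. *For $b$ in a set $S$ of measure at least $\alpha$, there are probability measures $\mu_b=\mu_b^0,\mu_b^1,\dots,\mu_b^t=\nu_b$ with $\mu_b^j\le Cm_b^j$ and $\mathrm W_2(\mu_b^j,\mu_b^{j+1})\le1$.*
4. *The set of all measures $\mu_b$, $\nu_b$, $m_b^j$ has diameter at most $R$.*

*Then*
$$\mathbb E\,\mathrm W_2^2(\mu_b,\nu_b)\lesssim\frac s\alpha\big(t+L^2\log^2R\big).$$

The proof is in Appendix A.5. The basic case is $C=\alpha=L=1$ and $\mu_b^j=m_b^j$. There the triangle inequality gives the bound $t^2$, and the theorem improves it to order $t+\log^2R$.

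Two lemmas are needed. The first compares each member of a slow family with the average of the family.

**Lemma 4.2.** *Let $(m_b)$ be slow and let $\rho=\mathbb Em_b$. There are numbers $\varepsilon_b\ge0$ with $\mathbb E\varepsilon_b^2\lesssim s^2$ such that, for every $b$ and every $1$-Lipschitz function $h\ge0$,*
$$\|h\|_{L^2(m_b)}\lesssim\|h\|_{L^2(\rho)}+\varepsilon_b.$$

The second provides test functions whose slopes cancel when they are averaged along the walk. A *$K_0$-gauge* of $\varphi:M\to\mathbb R$ is a $1$-Lipschitz function $h\ge0$ such that
$$|\varphi(z)-\varphi(z')|\le K_0\,\mathsf d(z,z')\big(h(z)+\mathsf d(z,z')\big)\qquad\text{for all }z,z'.$$
Integrating along an optimal plan gives, with $w=\mathrm W_2(\mu,\mu')$,
$$|\langle\varphi,\mu-\mu'\rangle|\le K_0\,w\big(\|h\|_{L^2(\mu)}+w\big),\qquad\|h\|_{L^2(\mu')}\le\|h\|_{L^2(\mu)}+w.\tag{5}$$

**Lemma 4.3.** *There is $K_0\lesssim1$ with the following property. Given families $(\mu_b)$, $(\nu_b)$, put $w_b=\mathrm W_2(\mu_b,\nu_b)$. There are functions $\varphi_b$ with $K_0$-gauges $g_b$ such that:*

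1. *$\langle\varphi_b,\mu_b-\nu_b\rangle\ge w_b^2/2$, and the norms of $g_b$ in $L^2(\mu_b)$ and $L^2(\nu_b)$ are at most $2w_b$.*
2. *For every integer $\tau\ge1$, the functions $\Psi_b=\sum_{b'}(P^\tau-J)(b,b')\,\varphi_{b'}$ have $K_0$-gauges $h_b$ with*
$$\mathbb E\,h_b(z)^2\le K_02^{-\tau}\,\mathbb E\,g_b(z)^2\qquad\text{for every }z\in M.$$

The lemmas are proved in Appendices A.6 and A.7.

Theorem 4.1 already explains the case $C=2$, $C'=1$. Place two classes at distance $t$, and exchange their positions in $t$ unit steps. The family of datasets indexed by $b$ returns to itself, with $b^1$ and $b^2$ exchanged. The average of the encodings therefore returns to its initial value, so a typical encoding moves by $O(\sqrt t)$. For separated $b$, however, the dataset has moved by a distance of order $t$.

### 4.2. Naming the Classes

When $C'\ge2$, the encoding may permute its own classes along such a loop. To record this permutation, we must first name the target classes consistently across $B$. This is why $B$ was chosen to have large prime exponent.

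**Proposition 4.4.** *Let a finite group $G$ act by isometries on a metric space $(Y,\varrho)$, and let $q>|G|$ be prime. Let $B$ be an $\mathbb F_q$-vector space of dimension $N\ge1$ with a translation invariant expanding kernel. Suppose that $F$ assigns a $G$-orbit to each $b\in B$, and that $F(b)$ and $F(b+a)$ are at distance at most $1$ for every $b$ and every step $a$. Then, for every $\delta\in(0,\frac12]$, there is a choice $y(b)\in F(b)$ such that*
$$\Pr\big(\varrho(y(b_0),y(b_1))>K_q\log(N/\delta)\big)\le\delta,$$
*where $K_q$ depends only on $q$.*

The proof is in Appendix A.8. There are $C!$ ways to rearrange the source classes and at most $C'!$ permutations of the target classes. Two rearrangements must therefore induce the same permutation, and Theorem 4.1 applies to the path joining them.

## 5. Applications

**Label Embeddings.** The methods of Alvarez-Melis and Fusi (2021) and Hua et al. (2023) represent a dataset by a measure on $\mathbb R^d\times\mathbb R^p\times S_p^+$, where $S_p^+$ is the cone of covariance matrices. With the Frobenius distance, $S_p^+$ is doubling. The same holds for the Bures–Wasserstein distance, since $S_p^+$ is then the quotient of $\mathbb R^{p\times p}$ by $O(p)$. Corollary 3.2 thus applies to these targets, and also to $\mathbb R^d\times\mathbb H^p$. For fixed $p$ and $d\ge3$, no choice of label embedding, learned or not, makes the resulting distance equivalent to the WoW distance on two-class datasets.

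**Dataset Distances.** The optimal transport dataset distance of Alvarez-Melis and Fusi (2020) transports pairs $(x,\mu^c)$, with $x\sim\mu^c$, for the cost $\|x-x'\|^2+\mathrm W_2^2(\mu^c,\nu^{c'})$. Its optimal cost is at least $\mathrm W_{\mathrm W_2}^2$, since every plan induces a coupling of the classes. It is at most $2\mathrm W_{\mathrm W_2}^2$, as one sees by matching the classes optimally and then their samples. The lower bounds of Corollary 3.2 therefore hold for this distance too.

**Flows with Fewer Classes.** Suppose that an encoding $f:\mathcal D_C(\mathbb R^d)\to\mathcal D_{C'}(\mathbb R^k)$, with $C'<C$ and $d\ge3$, is $1$-Lipschitz. By (3), some pair of datasets at distance at least $t/\sqrt C$ has encodings at distance $\lesssim k^{1/4}\sqrt t$. A unit-speed curve joins the encodings in that time, whereas every unit-speed curve between the datasets needs a time at least $t/\sqrt C$.

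## 6. Conclusion

With at least three features, the WoW geometry of labeled datasets determines the number of classes. In particular, it cannot be reproduced by ordinary optimal transport on any feature space of finite Nagata dimension. This is a worst-case statement, and our examples have very many samples per class.

Three questions remain open here. We do not treat $d=2$, because Theorem 2.1 needs three dimensions. We do not treat targets whose class weights vary from one dataset to another. Finally, we do not know whether an $\ell^2$ sum of arbitrarily many two-class encodings can represent three-class datasets with bounded distortion.

## A. Proofs

### A.1. Proof of Theorem 3.1

We use Propositions 3.4 and 4.4 and Theorem 4.1, which are proved below.

**Geometry of $X_t$.** By (4), the nonzero distances in $X_t$ lie between $C^{-1/2}$ and $(4q\ell+C^2t^2)^{1/2}$. Also $|X_t|\le q^{\ell C}(Ct+1)^C$. This gives the bounds on the aspect ratio and the cardinality.

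Call two datasets *neighbors* if their distance is at most $C$. Adding a step to $b$ gives a neighbor of $\mathbb P_{b,v}$. So does changing each coordinate of $v$ by at most $C$. Any two points of $X_t$ are therefore joined by at most $R_0=q\ell C+t\lesssim t^2$ moves between neighbors.

For $\sigma\in\mathfrak S_C$ and $0\le j\le t$, put
$$v^{\sigma,j}_i=(t-j)\,i+j\,\sigma(i),\qquad(\sigma b)^i=b^{\sigma^{-1}(i)}.$$
Write $\mathbb P_b=\mathbb P_{b,(t,2t,\dots,Ct)}$. Then $j\mapsto\mathbb P_{b,v^{\sigma,j}}$ is a chain of neighbors from $\mathbb P_b$ to $\mathbb P_{\sigma b}$.

If $b$ is separated and $\sigma\ne\sigma'$, then
$$\mathrm W_{\mathrm W_2}(\mathbb P_{\sigma b},\mathbb P_{\sigma'b})\ge t/\sqrt C.\tag{6}$$
Indeed, a matching that preserves all shapes moves some position by at least $t$. Any other matching pairs two shapes at distance at least $t$.

**Normalization.** Both sides of (3) are continuous in $f$, so we may assume that all classes in its image are finitely supported. Unless $M=\mathbb R^k$, we replace $M$ by the finite union of their supports.

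On ordered $C'$-tuples of measures, put
$$\varrho(y,y')^2=\sum_c\mathrm W_2^2(y^c,y'^c).$$
The induced distance $\bar\varrho$ on unordered tuples is $\sqrt{C'}\,\mathrm W_{\mathrm W_2}$. If the maximum in (3) is zero, $f$ is constant and (3) holds. Otherwise, rescale $M$ so that the largest $\bar\varrho$-distance between images of neighbors is $1$. The image of $f$ then has $\bar\varrho$-diameter at most $R_0$.

**Clusters.** The classes of a single encoded dataset may be arbitrarily far apart, so we group them. Fix an ordering $y_*$ of one value of $f$. Link $c$ and $c'$ when $\mathrm W_2(y_*^c,y_*^{c'})\le3R_0$, and call the connected components *clusters*. Say that a measure belongs to a cluster if it is within $R_0$ of $y_*^c$ for some $c$ in that cluster. Measures belonging to different clusters are more than $R_0$ apart. Measures belonging to the same cluster are at most $R=3C'R_0\lesssim t^2$ apart.

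Let $Y$ be the set of tuples $y$ such that $y^c$ belongs to the cluster of $c$ for every $c$. Let $G\le\mathfrak S_{C'}$ be the group that preserves each cluster. Every $f(\mathbb P)$ has an ordering in $Y$, obtained by matching it optimally with $y_*$. Its orderings in $Y$ form one $G$-orbit $F(\mathbb P)$. An optimal matching between two values of $f$ pairs measures at distance at most $R_0$, so it respects clusters. Hence the distance between $F(\mathbb P)$ and $F(\mathbb Q)$ is $\bar\varrho(f(\mathbb P),f(\mathbb Q))$.

For $y\in F(\mathbb P)$, let $m^c(\mathbb P)$ be the average of the measures $y^{c'}$ over $c'$ in the cluster of $c$. It does not depend on the choice of $y$. By convexity of $\mathrm W_2^2$,
$$y^c\le C\,m^c(\mathbb P),\qquad\mathrm W_2\big(m^c(\mathbb P),m^c(\mathbb Q)\big)\le\bar\varrho\big(f(\mathbb P),f(\mathbb Q)\big).\tag{7}$$

**Naming the classes.** Apply Proposition 4.4 to $b\mapsto F(\mathbb P_b)$, with $N=\ell C$ and $\delta=R^{-2}$. Since $Y$ has diameter at most $\sqrt{C'}R$, we obtain $y(b)\in F(\mathbb P_b)$ with
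$$\mathbb E\,\varrho\big(y(b_0),y(b_1)\big)^2\lesssim\log^2t.\tag{8}$$

**Two rearrangements with the same effect.** For each $b$ and $\sigma$, choose successively a point in each orbit $F(\mathbb P_{b,v^{\sigma,j}})$, starting at $y(b)$, with consecutive distances at most $1$. The last point lies in $F(\mathbb P_{\sigma b})$. It therefore equals $\pi_\sigma(b)\,y(\sigma b)$ for some $\pi_\sigma(b)\in G$.

Since $|G|<C!$, every $b$ has two distinct permutations $\sigma,\sigma'$ with $\pi_\sigma(b)=\pi_{\sigma'}(b)$. Some fixed pair $\sigma\ne\sigma'$ works on a set $S$ of measure at least $(C!)^{-2}$.

For $b\in S$, follow the chain of $\sigma$ backwards and the chain of $\sigma'$ forwards, and apply $\pi_\sigma(b)^{-1}$ to every point. This gives a chain of $2t$ moves of length at most $1$ from $y(\sigma b)$ to $y(\sigma'b)$. Its $j$-th point lies in $F(\mathbb P_{b,v(j)})$, where the sequence $v(0),\dots,v(2t)$ does not depend on $b$.

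**Conclusion.** Fix $c$, and apply Theorem 4.1 with $2t$ steps to
$$\mu_b=y(\sigma b)^c,\qquad\nu_b=y(\sigma'b)^c,\qquad m_b^j=m^c(\mathbb P_{b,v(j)}).$$
The families $m^j$ are slow by (7). Assumption 1 holds with $L\lesssim\log t$ by (8), because $b\mapsto\sigma b$ and $b\mapsto\sigma'b$ are bijections that preserve $P$. Assumptions 2 and 3 follow from (7) and the chains just built. Assumption 4 holds because all the measures involved are mixtures of measures belonging to one cluster.

Since $\log^4t\lesssim t$, summing over $c$ gives
$$\mathbb E\,\varrho\big(y(\sigma b),y(\sigma'b)\big)^2\lesssim st.$$
At least half of the indices are separated, so some separated $b$ satisfies $\bar\varrho(f(\mathbb P_{\sigma b}),f(\mathbb P_{\sigma'b}))\lesssim\sqrt{st}$. With (6), this proves (3). For $M=\mathbb R^k$ we have $\sqrt s=2k^{1/4}$. ∎

### A.2. Proof of Corollary 3.2

We regard $\mathbb R^3$ as a subspace of $\mathbb R^d$. If $f$ has distortion $D$ on the $\theta$-snowflake of $X_t$, then (3) gives $(t/\sqrt C)^\theta\le K_M\sqrt t\,DC^\theta$. Hence
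$$D\ge C^{-3/2}K_M^{-1}t^{\theta-1/2}.$$
Taking $t=\lfloor\Delta/K\rfloor$ proves the lower bound in part 1 for $\Delta\ge2K$. Smaller values of $\Delta$ are covered by decreasing $c$. Taking $\theta=1$ and $K_M=Kk^{1/4}$ proves part 3.

For the upper bound in part 1, the identity from $(X,d_X^\theta)$ to $(X,d_X^{1/2})$ has distortion at most $\Delta^{\theta-1/2}$. Compose it with the map of Theorem 2.1, and then with the isometric embedding $\mu\mapsto\delta_\mu$ of $\mathcal P_2(\mathbb R^3)$ into $\mathcal D_{C'}(\mathbb R^k)$.

For part 2, suppose that $f$ sends each distance $u$ into $[u/A-A,\,Au+A]$. Dilating the features rescales $X_t$. On a sufficiently large dilation of $X_t$, the map $f$ has distortion at most $4A^2$. This is impossible for large $t$. ∎

### A.3. Proof of Proposition 3.3

**Part 1.** Add $C'-C$ copies of the class $\delta_z$, with $\|z\|$ large. Optimal matchings pair the added classes with each other. All distances are multiplied by $\sqrt{C/C'}$.

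**Part 2.** Translate class $c$ by $c\Lambda e_1$, with $\Lambda$ large, and average the classes. Each of the resulting blocks has mass $1/C$ in every measure. If a plan moved mass between blocks, these moves would contain a cycle of blocks. Re-pairing the endpoints of this cycle within blocks would lower the cost. Optimal plans therefore preserve the blocks, and the map is isometric.

**Part 3.** Through their quantile functions, the classes are points of a finite-dimensional Euclidean space. Let $\theta$ be a standard Gaussian vector in that space. Map a dataset with classes $(x_c)$ to the sorted list of the numbers $\langle\theta,x_c\rangle/\sqrt C$, viewed as an $L^2$ function of $\theta$.

Sorting gives the optimal matching on the line, so this map is $1$-Lipschitz. Given two datasets, with probability at least $\frac12$ all $C^2$ differences $w=x_c-x'_{c'}$ satisfy $|\langle\theta,w\rangle|\ge\|w\|/(2C^2)$. The distortion is thus at most $2\sqrt2\,C^2$. Finally, a finite subset of $\mathbb R^n$ embeds isometrically into $\mathcal P_2(\mathbb R)$ by $x\mapsto\frac1n\sum_i\delta_{\sqrt n(x_i+i\Lambda)}$, with $\Lambda$ large.

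**Part 4.** List the samples of a dataset in a vector $x\in\mathbb R^{Cnd}$. Let $H$ be the finite group generated by permutations of the classes and of the samples within a class. Then $Cn\,\mathrm W_{\mathrm W_2}^2=\min_{h\in H}\|x-hx'\|^2$. Map the dataset to $\frac1{|H|}\sum_h\delta_{hx}$. Every coupling of two such measures costs at least this minimum. If $h_0$ attains it, so does the coupling that pairs $hx$ with $hh_0x'$. ∎

### A.4. Proof of Proposition 3.4

Let $\ell$ be the least integer with $q^{\ell/2}\ge C^2100^{t^2}$. Put $Z=\mathbb F_q^\ell$ and $n=\lceil16\ell\log q\rceil\le17\ell\log q$. Draw $a_1,\dots,a_n\in Z$ independently and uniformly. Let $P_0$ add a uniformly chosen element of the list $\pm a_1,\dots,\pm a_n$.

The nontrivial eigenvalues of $P_0$ are $\frac1n\sum_j\cos(2\pi\langle\omega,a_j\rangle/q)$, for $\omega\ne0$. By Hoeffding's inequality, each exceeds $\frac12$ in absolute value with probability at most $2e^{-n/8}\le2q^{-2\ell}$. A union bound shows that $P_0$ is expanding for some choice of the $a_j$. Fix this choice.

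A point within distance $t^2$ of $0$ has the form $\sum_jk_ja_j$, with integers $k_j$ and $\sum_j|k_j|\le t^2$. The number of such points is at most
$$100^{t^2}\Big(\sum_{k\in\mathbb Z}100^{-|k|}\Big)^n=100^{t^2}\Big(\frac{101}{99}\Big)^n\le100^{t^2}q^{\ell/2}\le\frac{|Z|}{C^2}.$$
A union bound over the pairs $i<j$ gives part 2.

Theorem 2.1, followed by rescaling and approximation, gives finitely supported measures satisfying part 1. To center them, translate them all by one large vector, and average each with its reflection through the origin. As in part 2 of Appendix A.3, optimal plans preserve the two halves, so the distances do not change. ∎

### A.5. Proof of Theorem 4.1

Put $u_b=\mu_b-\nu_b$, $W^2=\mathbb E\,\mathrm W_2^2(\mu_b,\nu_b)$ and $\tau=\lceil2\log_2R\rceil$. Take $\varphi_b,g_b,\Psi_b,h_b$ from Lemma 4.3.

**The gauges $h_b$ are small.** Let $\rho^j=\mathbb Em_b^j$. By assumption 4 and convexity, $\mathrm W_2(\mu_b,\rho^j)\le R$. So $\|g_b\|_{L^2(\rho^j)}\le3R$ by (5). Integrating part 2 of Lemma 4.3 against $\rho^j$ gives
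$$\mathbb E\|h_b\|^2_{L^2(\rho^j)}\lesssim2^{-\tau}R^2\le1.$$
By Lemma 4.2, for every $j$ and every random pair $(b,b')$ with uniform marginals,
$$\mathbb E\|h_b\|^2_{L^2(m^j_{b'})}\lesssim s^2.\tag{9}$$

**Replacing $\varphi_b$ by $\Psi_b$.** By stationarity and the triangle inequality, $\mathrm W_2(\mu_{b_0},\mu_{b_\tau})$ and $\mathrm W_2(\nu_{b_0},\nu_{b_\tau})$ have $L^2$ norm at most $\tau L$. By (5) and Cauchy–Schwarz,
$$\mathbb E|\langle\varphi_{b_0},u_{b_0}-u_{b_\tau}\rangle|\lesssim\tau L(W+\tau L).$$
Since $P$ is symmetric and $\mathbb Eu_b=0$, we have $\mathbb E\langle\varphi_{b_0},u_{b_\tau}\rangle=\mathbb E\langle\Psi_b,u_b\rangle$. Put $T_b=|\langle\Psi_b,u_b\rangle|$. Part 1 of Lemma 4.3 then gives
$$W^2\lesssim\mathbb ET_b+\tau L(W+\tau L).\tag{10}$$

**Bounding $T_b$.** By (5), (9) and assumption 2,
$$\mathbb E|\langle\Psi_{b_0},u_{b_0}-u_{b_\tau}\rangle|\lesssim\tau L(s+\tau L).$$
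When $b_\tau\in S$, we write $u_{b_\tau}$ as a telescoping sum along the chain of assumption 3. By (5) and (9),
$$\mathbb E\big[\mathbf 1_S(b_\tau)\,|\langle\Psi_{b_0},u_{b_\tau}\rangle|\big]\lesssim\sum_{j=0}^{t-1}\Big(\mathbb E\|h_{b_0}\|_{L^2(m^j_{b_\tau})}+1\Big)\lesssim st.$$
Adding the two estimates yields
$$\mathbb E\big[T_b\,(P^\tau\mathbf 1_S)(b)\big]=\mathbb E\big[T_{b_0}\mathbf 1_S(b_\tau)\big]\lesssim s(t+\tau^2L^2).$$

By (5) and assumption 4, $|\langle\varphi_{b'},u_b\rangle|\lesssim R^2$ for all $b,b'$. The rows of $P^\tau-J$ have $\ell^1$ norm at most $2$, so $T_b\lesssim R^2$. Moreover, $P^\tau\mathbf 1_S$ differs from the constant $\Pr(S)$ by at most $2^{-\tau}\le R^{-2}$ in $L^2$. Therefore
$$\alpha\,\mathbb ET_b\lesssim s(t+\tau^2L^2)+1.$$
Insert this in (10), and absorb the term $\tau LW$ by Young's inequality. ∎

### A.6. Proof of Lemma 4.2

**Bump functions.** For every $r>0$ we construct a measure space $\Omega$ and functions $\chi_z\ge0$ on $\Omega$, for $z\in M$, such that
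$$\|\chi_z\|_4=1,\qquad\|\chi_z-\chi_{z'}\|_4\le\frac sr\,\mathsf d(z,z'),\qquad\chi_z\chi_{z'}=0\ \text{ if }\mathsf d(z,z')>r.\tag{11}$$

Suppose first that $M$ is finite. Take a cover $(A_i)$ from Definition 2.2 at scale $r/2$, and put
$$\zeta_i(z)=\Big(1-\frac{4\,\mathsf d(z,A_i)}{\kappa r}\Big)_+.$$
Each set $\{\zeta_i>0\}$ has diameter at most $r$, and each ball of radius $\kappa r/4$ meets at most $N_0$ of these sets. We have $\max_i\zeta_i(z)=1$, and $\zeta=(\zeta_i)_i$ is $8N_0/(\kappa r)$-Lipschitz into $\ell^1$. Normalization is $2$-Lipschitz on vectors of norm at least $1$. Hence $\chi_z=\zeta(z)/\|\zeta(z)\|_4$ satisfies (11). In Appendix A.7 we also use the partition of unity $\zeta/\|\zeta\|_1$, which is $s/r$-Lipschitz into $\ell^1$.

Suppose now that $M=\mathbb R^k$, and put $\zeta(\omega)=(1-\|\omega\|^2)_+^k$. Let
$$I(a,j)=\int_{\|\omega\|<1}\omega_1^j(1-\|\omega\|^2)^a\,\mathrm d\omega.$$
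Integration by parts gives, for $j\ge2$,
$$I(a,j)=\frac{j-1}{2(a+1)}I(a+1,j-2),\qquad I(a,0)=\Big(1+\frac k{2(a+1)}\Big)I(a+1,0).$$
It follows that
$$\|\partial_1\zeta\|_4^4=16k^4I(4k-4,4)\le\frac{12k^4}{(4k-3)(4k-2)}\cdot\frac76\cdot\frac98\,I(4k,0)\le16k^2\|\zeta\|_4^4.$$
By rotation invariance, the same bound holds in every direction. The normalized functions $\chi_z(\omega)\propto\zeta(2(\omega-z)/r)$ therefore satisfy (11) with $s=4\sqrt k$.

**One scale.** Fix a dyadic $r$, and define functions on $\Omega$ by
$$U_b=\Big(\int\chi_z^4\,\mathrm dm_b(z)\Big)^{1/4},\qquad\bar U=\Big(\int\chi_z^4\,\mathrm d\rho(z)\Big)^{1/4},\qquad F_b=(U_b-2\bar U)_+.$$
Put $\vartheta_b=F_b/U_b\in[0,1]$, with $0/0=0$, and
$$\beta_r(b,z)=\int_\Omega\vartheta_b^4\chi_z^4\in[0,1].$$
Then $\int\beta_r(b,z)\,\mathrm dm_b(z)=\int_\Omega F_b^4$.

Given $(b_0,b_1)$, draw $(z,z')$ from an optimal plan between $m_{b_0}$ and $m_{b_1}$. We use the same plan for all $r$. Since the family is slow, $\mathbb E\,\mathsf d(z,z')^2\le1$.

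Fix a point of $\Omega$. Since $\mathbb EU_b^4=\bar U^4$, we have $\Pr(F_b>0)\le\frac1{16}$. By (2),
$$\mathbb EF_b^4\le4\,\mathbb E(F_{b_0}^4-F_{b_1}^4)_+\le16\,\mathbb E\big[\vartheta_{b_0}^3U_{b_0}^3(U_{b_0}-U_{b_1})_+\big].$$
Hölder's inequality gives $\mathbb E[\chi_z^3\chi_{z'}\mid b_0,b_1]\le U_{b_0}^3U_{b_1}$. Hence
$$U_{b_0}^3(U_{b_0}-U_{b_1})_+\le\mathbb E\big[\chi_z^3|\chi_z-\chi_{z'}|\ \big|\ b_0,b_1\big].$$
Integrate over $\Omega$, and apply Hölder's inequality and (11):
$$\mathbb E\beta_r(b_0,z)\le\frac{16s}r\,\mathbb E\big[\beta_r(b_0,z)^{3/4}\,\mathsf d(z,z')\big].\tag{12}$$

**Summing the scales.** Fix $r_{\max}$, and let $H^2=\sum_{r\le r_{\max}}r^2\beta_r(b_0,z)$, which is bounded. For $r\le r_{\max}$ we have $\beta_r\le\min(1,H^2/r^2)$. Thus
$$\sum_{r\le r_{\max}}r\beta_r^{3/4}\le\sum_{r\le H}r+\sum_{r>H}H^{3/2}r^{-1/2}\le6H.$$
Multiply (12) by $r^2$ and sum. This gives $\mathbb EH^2\le96s\,\mathbb E[H\,\mathsf d(z,z')]$, so $\mathbb EH^2\le(96s)^2$. Letting $r_{\max}\to\infty$, we find that
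$$\varepsilon_b^2:=\sum_rr^2\int\beta_r(b,z)\,\mathrm dm_b(z)\qquad\text{satisfies}\qquad\mathbb E\varepsilon_b^2\le(96s)^2.$$

**Lipschitz functions.** Fix $b$, $h$ and $r$. Let $\Omega'$ be the union of the sets $\{\chi_z>0\}$ over the points $z\in\operatorname{spt}m_b$ with $h(z)>2r$. If $\chi_{z'}$ does not vanish identically on $\Omega'$, then $h(z')>r$ by (11). Therefore
$$m_b(h>2r)\le\int_{\Omega'}U_b^4\le8\int_{\Omega'}(16\bar U^4+F_b^4)\le128\,\rho(h>r)+8\int\beta_r(b,z)\,\mathrm dm_b(z).$$
Multiply by $r^2$ and sum over dyadic $r$. Since $\sum_{r<a}r^2$ lies between $a^2/3$ and $4a^2/3$, the lemma follows. ∎

### A.7. Proof of Lemma 4.3

We drop the index $b$ while constructing $\varphi$ and $g$. Let $\Sigma$ be the support of an optimal plan from $\mu$ to $\nu$, and let $w=\mathrm W_2(\mu,\nu)$.

**The Euclidean case.** Functions with Lipschitz gradient are known to detect $\mathrm W_2^2$ (Bołbotowski and Bouchitté, 2025). We obtain one from a Moreau envelope.

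By cyclical monotonicity, there is a finite convex function $\psi$ with $z\in\partial\psi(y)$ for all $(z,y)\in\Sigma$. Its envelope $\hat\psi(v)=\min_y\{\psi(y)+\frac12\|v-y\|^2\}$ is convex, has a $1$-Lipschitz gradient, and satisfies $\nabla\hat\psi(y+z)=z$ on $\Sigma$.

Put $\varphi(x)=\hat\psi(2x)-\|x\|^2$. Then $\varphi+\|\cdot\|^2$ is convex and $\varphi-\|\cdot\|^2$ is concave, so $\nabla\varphi$ is $2$-Lipschitz. For $(z,y)\in\Sigma$ we have $\nabla\varphi(\frac{y+z}2)=z-y$. Expanding at this midpoint gives
$$\varphi(z)-\varphi(y)\ge\tfrac12\|z-y\|^2,\qquad\max\big(\|\nabla\varphi(y)\|,\|\nabla\varphi(z)\|\big)\le2\|z-y\|.$$
Part 1 follows with $g=\|\nabla\varphi\|/2$ and $K_0=4$.

The gradient of $\Psi_b$ is $4$-Lipschitz, so $h_b=\|\nabla\Psi_b\|/4$ is a $4$-gauge. Part 2 follows by applying $\|P^\tau-J\|\le2^{-\tau}$ to $b\mapsto\nabla\varphi_b(z)$.

For the rest of the proof, $M$ is finite.

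**A first test function.** Take Kantorovich potentials with $\psi_0(z)-\psi_1(y)\le\mathsf d(z,y)^2$ on $M\times M$, and equality on $\Sigma$. Define
$$\varphi^\circ(z)=\min_y\big\{\psi_1(y)+4\mathsf d(z,y)^2\big\},\qquad g(z)=\min_{(z_0,y_0)\in\Sigma}\big\{\mathsf d(z_0,y_0)+\mathsf d(y_0,z)\big\}.$$
We have $\psi_0\le\varphi^\circ\le\psi_1$, so $\langle\varphi^\circ,\mu-\nu\rangle\ge w^2$. The function $g$ is $1$-Lipschitz, with $\|g\|_{L^2(\nu)}\le w$ and $\|g\|_{L^2(\mu)}\le2w$.

Fix $z$, let $y$ and $(z_0,y_0)$ attain the two minima, and put $D=\mathsf d(z,y)$. Then
$$\psi_1(y)+4D^2\le\psi_1(y_0)+4g(z)^2$$
and
$$\psi_1(y)\ge\psi_0(z_0)-\mathsf d(z_0,y)^2\ge\psi_1(y_0)-(g(z)+D)^2.$$
Hence $4D^2\le4g(z)^2+(g(z)+D)^2$, which implies $D\le3g(z)$. Use $y$ as a competitor at another point $z'$, and then exchange the roles of $z$ and $z'$. This gives
$$|\varphi^\circ(z)-\varphi^\circ(z')|\le28\,\mathsf d(z,z')\big(g(z)+\mathsf d(z,z')\big).\tag{13}$$

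**Regularization.** We use a Whitney-type construction, as in Lang and Schlichenmaier (2005). Let $\eta=10^{-3}$. For each dyadic $r$, let $(\lambda_{r,i})_i$ be the partition of unity of Appendix A.6 at scale $\eta r$. Pick a point $c_{r,i}$ in the support of each $\lambda_{r,i}$. These choices do not depend on $b$.

Call $(r,i)$ *selected* if $r\le g(c_{r,i})<4r$. Put $\varphi=\varphi^\circ$ where $g=0$, and elsewhere
$$\varphi(z)=\frac{\sum_{\text{selected}}\lambda_{r,i}(z)\,\varphi^\circ(c_{r,i})}{\sum_{\text{selected}}\lambda_{r,i}(z)}.$$
The denominator is at least $1$. Indeed, for the dyadic $r$ with $\frac32r\le g(z)<3r$, every pair $(r,i)$ with $\lambda_{r,i}(z)>0$ is selected. Conversely, if $(r,i)$ is selected and $\lambda_{r,i}(z)>0$, then
$$g(z)/5<r\le2g(z).\tag{14}$$
By (13) and (14), $|\varphi-\varphi^\circ|\le57\eta\,g^2\le g^2/10$. Since $\int g^2\,\mathrm d(\mu+\nu)\le5w^2$, we obtain $\langle\varphi,\mu-\nu\rangle\ge w^2/2$.

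We claim that
$$|\varphi(z)-\varphi(z')|\lesssim\mathsf d(z,z')\big(g(z)+\mathsf d(z,z')\big).\tag{15}$$
If $\mathsf d(z,z')\ge g(z)/2$, this follows from (13) and $|\varphi-\varphi^\circ|\le g^2/10$. Otherwise, by (14), only scales in $(g(z)/10,\,3g(z)]$ contribute at $z$ or $z'$. The vector of normalized weights then changes by $\lesssim\mathsf d(z,z')/g(z)$ in $\ell^1$. The contributing values $\varphi^\circ(c_{r,i})$ differ from $\varphi^\circ(z)$ by $\lesssim g(z)^2$. Since the normalized weights sum to $1$, (15) follows. This proves part 1.

**Local finite dimensionality.** Let $c_0=\kappa\eta/32$, and let $O(z,r)$ be the closed ball of center $z$ and radius $c_0r$. Suppose that $r\le g(z)<2r$. By (14), only the six scales $r/8,\dots,4r$ contribute on $O(z,r)$. At each of them, at most $N_0$ supports meet this ball. This gives a list of at most $6N_0$ functions $\lambda_a$, which depends only on $(z,r)$.

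Let $V(z,r)$ be the span of the functions $\lambda_a/\sum_{a'\in I}\lambda_{a'}$ on $O(z,r)$. Here $a\in I$, and $I$ ranges over the sublists whose sum vanishes nowhere on the ball. The space $V(z,r)$ has dimension at most $6N_02^{6N_0}$ and does not depend on $b$. It contains the restriction of $\varphi_b$ whenever $r\le g_b(z)<2r$.

**The gauge of $\Psi_b$.** Define
$$h_b(z)=\max_{z'\ne z''}\Big(\frac{|\Psi_b(z')-\Psi_b(z'')|}{K_0\,\mathsf d(z',z'')}-\max\big\{\mathsf d(z,z'),\mathsf d(z,z'')\big\}\Big)_+,$$
with $h_b=0$ if $M$ is a point. This function is $1$-Lipschitz. Taking $z''=z$ shows that it is a $K_0$-gauge of $\Psi_b$.

Fix $z$. Put $Q=P^\tau-J$ and $B_r=\{b:r\le g_b(z)<2r\}$. Let $L_r(b)$ be the Lipschitz constant on $O(z,r)$ of $\sum_{b'\in B_r}Q(b,b')\varphi_{b'}$.

Consider $z'\ne z''$, and let $\delta$ be the larger of their distances to $z$. The sets $B_r$ with $c_0r\ge\delta$ contribute at most $\sum_rL_r(b)$ to the difference quotient of $\Psi_b$ at $(z',z'')$. Every remaining index $b'$ has $g_{b'}(z)\le2\delta/c_0$. By (15) and $\sum_{b'}|Q(b,b')|\le2$, these indices contribute $\lesssim\delta$ in total. For $K_0$ large enough, we conclude that
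$$h_b(z)\le\sum_rL_r(b).$$

Let $\bar g^2=\mathbb Eg_b(z)^2$. If $\bar g=0$, the sum vanishes, so assume $\bar g>0$. For $b'\in B_r$, (15) shows that $\varphi_{b'}$ has Lipschitz constant $\lesssim r$ on $O(z,r)$. By John's theorem, the Lipschitz seminorm on $V(z,r)$ is within a factor $\sqrt{\dim V(z,r)}$ of a Hilbertian seminorm. Hence $\|L_r\|_{L^2(B)}\lesssim2^{-\tau}r$. The scales $r\le2^{\tau/2}\bar g$ therefore contribute $\lesssim2^{-\tau/2}\bar g$ in $L^2(B)$.

For the other scales, put $\gamma(b)=g_b(z)\,\mathbf 1\{g_b(z)>2^{\tau/2}\bar g\}$. The triangle inequality gives
$$\sum_{r>2^{\tau/2}\bar g}L_r\lesssim(P^\tau+J)\gamma=Q\gamma+2\,\mathbb E\gamma.$$
Now $\|Q\gamma\|_{L^2(B)}\le2^{-\tau}\bar g$ and $\mathbb E\gamma\le2^{-\tau/2}\bar g$. Thus $\mathbb Eh_b(z)^2\lesssim2^{-\tau}\bar g^2$, with a constant that does not depend on $K_0$. Enlarging $K_0$ proves part 2. ∎

### A.8. Proof of Proposition 4.4

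We lift paths from a random base point and fill the resulting loops. This follows the random cone method of Gromov (2010); see also Dinur and Meshulam (2022) on approximate coverings.

**Concentration.** For $y\in F(b)$, let $u_1(b)\le\dots\le u_{|G|}(b)$ be the sorted list of the numbers $\varrho(y,\pi y)$, $\pi\in G$. The list does not depend on the choice of $y$, and each $u_i$ changes by at most $2$ along a step. Let $\bar u_i$ be a median of $u_i$.

We use the argument of Alon and Milman (1985). For $j\ge0$, the set $S_j=\{u_i>\bar u_i+2j\}$ has measure at most $\frac12$, and a step from $S_{j+1}$ ends in $S_j$. By (1), $\Pr(S_j)\ge\frac54\Pr(S_{j+1})$. The lower tail is treated in the same way, so
$$\Pr(|u_i-\bar u_i|>2j)\le(4/5)^j.$$

Put $n=2qN+1$. Let $\Lambda\ge q$ be the least even integer with $2(qn)^2q\,(4/5)^{\Lambda/2}\le\delta$. Then $\Lambda=O_q(\log(N/\delta))$. Call $b$ *good* if $|u_i(b)-\bar u_i|\le\Lambda$ for all $i$. We have
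$$\Pr(b\text{ is not good})\le\frac{\delta}{2(qn)^2}.\tag{16}$$

**Sheets.** One of the intervals $(10^j\Lambda,10^{j+1}\Lambda]$, with $0\le j\le|G|$, contains none of the $\bar u_i$. For this $j$, put $r_0=2\cdot10^j\Lambda$. If $b$ is good, any two points of $F(b)$ are at distance at most $r_0$ or more than $4r_0$. Being at distance at most $r_0$ is then an equivalence relation on $F(b)$. We call its classes *sheets*. There are fewer than $q$ of them.

A *lift* of a walk in $B$ is a sequence of points in the corresponding orbits, with consecutive distances at most $1$. Lifts exist from every starting point. Along a walk of good points, two lifts that start in the same sheet stay in the same sheet, because $r_0+2\le4r_0$. Such a walk therefore induces a map between the sheets at its ends. This map is a bijection, whose inverse is induced by the reversed walk.

For walks of good points, we have two rules.

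- Exchanging two consecutive steps does not change the bijection, since lifts of the two-step walks from a common point end within $4\le r_0$ of each other.
- Repeating one step $q$ times induces the identity, since the walk is closed and a lift moves by at most $q\le r_0$.

**Closed walks.** Let $w$ be a word of at most $n$ steps whose sum is zero, and let $w^q$ be its $q$-fold repetition. With at most $(qn)^2$ exchanges of consecutive letters, we can make the equal letters of $w^q$ adjacent. Each letter occurs a multiple of $q$ times. Each exchange alters one vertex of the walk. Hence, when started at $o$, all the walks involved stay in $o+E_w$, where $E_w$ depends only on $w$ and $|E_w|\le2(qn)^2$.

By (16), all points of $o+E_w$ are good for a proportion at least $1-\delta$ of the points $o$. For such $o$, the two rules show that $w^q$ induces the identity on the sheets over $o$. A permutation of fewer than $q$ objects cannot have prime order $q$. So $w$ itself induces the identity.

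**Choice of the lift.** For each $x\in B$, fix a word $w_x$ of at most $qN$ steps with sum $x$. For each $o$, fix a point of $F(o)$. Let $y_o(o+x)$ be the endpoint of a lift of $w_x$ starting from this point.

Fix $x$ and a step $a$. Apply the previous paragraph to the closed word formed by $w_x$, then $a$, then $w_{x+a}$ traversed backwards. For a proportion at least $1-\delta$ of the points $o$, the words $w_xa$ and $w_{x+a}$ induce the same bijection. In that case
$$\varrho\big(y_o(o+x),y_o(o+x+a)\big)\le r_0+1.$$
Now average over uniform $x$ and over $a\sim P(0,\cdot)$. For some $o$, this bound fails with probability at most $\delta$. Take $y=y_o$. Since $r_0+1=O_q(\log(N/\delta))$, the proof is complete. ∎
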